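\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\numberwithin{equation}{section}
\usepackage{algorithm,algpseudocode}
\usepackage{booktabs,tabularx}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\av}[1]{\langle#1\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cB}{\mathcal B}
\newcommand{\sR}{\mathsf R}
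\newcommand{\bh}{\mathbf h}
\newcommand{\bg}{\mathbf g}
\newcommand{\bx}{\mathbf x}
\newcommand{\bR}{\mathbf R}
\newcommand{\tO}{\widetilde O}

\title{Hamiltonian Learning from the Second Law:\\ Locally Passive Lattice States of Intermediate Energy\\ Determine All but Boundedly Many Couplings up to Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a finite-range Hamiltonian on an $n$-qubit cube in $\mathbb Z^D$ can be learned from a state that is only known to obey Kelvin's form of the second law. Call a state $k$-passive if no unitary on $k$ qubits lowers its energy by more than $1/k$. Such a state may be pure, need not commute with the Hamiltonian, and comes with no bath and no temperature. We assume that, with probability $1-1/k$, its energy lies extensively above the ground energy and extensively below the infinite-temperature value. For $k=\poly(1/\epsilon)\le n$, we learn all but $\poly(1/\epsilon)$ coefficients to error $\epsilon$, up to one common scale factor, from $\poly(1/\epsilon)\log n$ copies in nearly linear time. If the energy variance is also at most $n^2/k$, then $\tO(e^{O(B)}\epsilon^{-2}\log n)$ copies suffice, where $B\ge1$ bounds the inverse temperature at that energy. This is the rate known for Gibbs states. Order $1/\epsilon$ exceptional coefficients are unavoidable in general. There are none if the dynamics satisfies an aperiodicity condition, which holds for typical random couplings.

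The proof rests on a local, finite-size version of the Pusz--Woronowicz theorem. A single locally passive state with concentrated intermediate energy satisfies the KMS condition approximately on every small region outside a set whose size does not grow with $n$. Neither translation invariance nor decay of correlations is assumed. We combine this with the stationarity test and with a thermometer that is trained on the data.
\end{abstract}

\noindent\textbf{AI usage statement.} This manuscript, including its proofs, was written by Claude, an AI system. It has not been refereed or formally verified.

\clearpage
\tableofcontents
\clearpage

\section{Introduction}

The couplings of a lattice Hamiltonian $H$ can be reconstructed from logarithmically many copies of its Gibbs state
\begin{equation}
 \rho_\beta=e^{-\beta H}/\Tr e^{-\beta H}
\end{equation}
at any fixed temperature \cite{CAN}. Exact equilibrium is not needed. It suffices that the input be \emph{metastable}, meaning nearly fixed by a detailed-balanced Lindbladian at every site \cite{BCV,Ber,WYC}. Using Bergamaschi's stationarity test \cite{Ber}, Yang \cite{Yang} reduced the cost in both cases to $\tO(e^{O(\beta)}\epsilon^{-2}\log n)$ copies. All of these guarantees describe the input through a heat bath at a definite temperature.

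Many of the systems one would like to characterize have no bath. Cold atoms and trapped ions are well isolated, their states can be close to pure, and their energy may vary from run to run. One property of equilibrium still makes sense for them: a cyclic process extracts no work. This is Kelvin's statement of the second law, called \emph{passivity} in quantum theory \cite{PW,Lenard}. We require it only for small machines. For $1\le k\le n$, an $n$-qubit state $\sigma$ is \emph{$k$-passive} if
\begin{equation}\label{eq:passive}
 \Tr[H\,U\sigma U^*]\ge\Tr[H\sigma]-1/k
 \qquad\text{for every unitary $U$ on at most $k$ qubits.}
\end{equation}
The $k$ qubits need not be adjacent. This is a closed-system counterpart of metastability:
\begin{itemize}
 \item \emph{It describes local minima.} Any state becomes $k$-passive after at most $2k\norm H$ greedily chosen $k$-qubit gates.
 \item \emph{It depends only on few-body marginals.} It holds for Gibbs states, for mixtures of positive temperatures, and for every decreasing function of $H$. It also holds for any state, pure or mixed, whose $O(k)$-qubit marginals are close enough to those of such a state.
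\end{itemize}

Passivity consists only of inequalities, and it does not force the Boltzmann form. Pusz and Woronowicz \cite{PW} derive the Kubo--Martin--Schwinger (KMS) condition from it under further assumptions: passivity of arbitrarily many copies, or invariance and clustering in infinite volume. We want to avoid both.
\begin{center}
 \emph{Is the second law, imposed on a bounded number of qubits of a single system, enough to learn its Hamiltonian?}
\end{center}

\subsection{Main results}

Let $\Lambda\subset\mathbb Z^D$ be a cube with $n$ sites, and let
\begin{equation}
 H=H(\bh)=\sum_{j=1}^m h_jP_j,\qquad \bh\in[-1,1]^m.
\end{equation}
The $P_j$ are known, distinct, non-identity Pauli strings of weight at most $w$ and diameter at most $R$, and at most $q$ of them meet any site. Ground states and the maximally mixed state are passive and can be uninformative. We therefore fix $\kappa\in(0,1)$ and work in the energy range
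\begin{equation}
 I_\kappa=[E_{\min}+\kappa n,\,-\kappa n],
\end{equation}
where $E_{\min}$ is the ground energy. For $E\in I_\kappa$, let $\beta(E)$ solve $\Tr[\rho_\beta H]=E$. It lies in $[\kappa/q^2,1/\kappa]$. We call $\sigma$ \emph{$k$-concentrated at $E$} if $\Tr[\sigma(H-E)^2]\le n^2/k$. Unless stated otherwise, the constants $C,c,a,A$ depend only on $(D,R,w,q,\kappa)$.

Exact passivity is unchanged when $H$ is multiplied by a positive number, so $\bh$ can only be learned up to scale.

\begin{theorem}[Learning at a concentrated energy]\label{thm:main}
There are $C,a>0$ such that the following holds for $0<\epsilon,\delta<1/2$, $1\le B\le1/\kappa$ and $C\epsilon^{-a}\le k\le n$. Let $\sigma$ be $k$-passive and $k$-concentrated at some $E\in I_\kappa$, with $\beta=\beta(E)\le B$. There is a set $\cE$ of at most $C\epsilon^{-a}$ indices such that a single-copy algorithm, given $B$, outputs $\widehat\bg$ with
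\begin{equation}
 \Pr\bigl\{|\widehat g_j-\beta h_j|\le\epsilon\text{ for all }j\notin\cE\bigr\}\ge1-\delta .
\end{equation}
It uses $N=\tO(e^{O(B)}\epsilon^{-2}\log(n/\delta))$ copies and time $\tO(nN)$.
\end{theorem}

Here $\tO$ hides powers of $B$, $\log(1/\epsilon)$ and $\log\log(n/\delta)$. The algorithm in Theorem~\ref{thm:main} is that of \cite{Yang}, at the same cost as for Gibbs states. What is new is that it succeeds on these inputs. When the energy density varies between copies, we need a new algorithm.

\begin{theorem}[Learning at an arbitrary distribution of intermediate energies]\label{thm:mix}
There are $C,a>0$ such that the following holds for $0<\epsilon<1/2$ and $C\epsilon^{-a}\le k\le n$. Let $\sigma$ be $k$-passive with $\Tr[\sigma\mathbf 1(H\notin I_\kappa)]\le1/k$. There is a set $\cE$ of at most $C\epsilon^{-a}$ indices such that a single-copy algorithm, given $\kappa$, outputs $\widehat\bg$ with the following property. With probability at least $3/4$, there is $\lambda\in[\kappa/q^2,1/\kappa]$ such that
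\begin{equation}
 |\widehat g_j-\lambda h_j|\le\epsilon\qquad\text{for all }j\notin\cE .
\end{equation}
It uses $N=C\epsilon^{-a}\log n$ copies and time $\tO(nN)$.
\end{theorem}

The two theorems place no further condition on $H$. It may be commuting, integrable, disordered or at a phase transition. Neither the required $k$ nor the bound on $|\cE|$ grows with $n$.

The set $\cE$ cannot be removed: a state can be passive under all unitaries and still carry no information about $\Omega(1/\epsilon)$ coefficients (Proposition~\ref{prop:obstruction}). In that example the rest of the system exchanges energy only in multiples of a fixed quantum. To exclude this, put
\begin{equation}
 \Phi_S(t)=2^{-|S|}\norm{\Tr_Se^{itH}}\le1 .
\end{equation}
We call $H$ \emph{$(s,\theta)$-aperiodic up to time $\Omega$} if, for every $0<t\le\Omega$, at least a fraction $\theta(1+t)^{-s}$ of the sites $i$ satisfy $\Phi_{\mathsf B(i,s)}(t)\le1-\theta\min\{1,t^2\}$. Here $\mathsf B(i,s)$ is the ball of radius $s$ in $\Lambda$.

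\begin{theorem}[No exceptions for aperiodic dynamics]\label{thm:aper}
In Theorems~\ref{thm:main} and~\ref{thm:mix} one can take $\cE=\emptyset$ if $H$ is $(s,\theta)$-aperiodic up to time $C\epsilon^{-a}$ and $k\ge C'\epsilon^{-a'}$. Only $C'$ and $a'$ depend on $(s,\theta)$.
\end{theorem}

For fixed $\Omega$ and large $n$, the condition holds with high probability for uniformly random couplings. It also holds, with $(s,\theta)$ depending on $\Omega$, for translation-invariant interactions whose dynamics is not periodic in time, even in the presence of $o(n)$ impurities (Proposition~\ref{prop:examples}).

These results follow from a structure theorem. The \emph{KMS defect} $\cK_{\sigma,\beta}(S)\in[0,1]$, defined in \eqref{eq:K}, is the largest violation of the KMS identity by operators on $S$. It vanishes for $\sigma=\rho_\beta$.

\begin{theorem}[Local Pusz--Woronowicz theorem]\label{thm:pw}
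There are $C,A>0$ such that the following holds for integers $L\ge C$ and $L^A\le k\le n$. Let $\sigma$ be $k$-passive and $k$-concentrated at $E\in I_\kappa$, and let $\beta=\beta(E)$.
\begin{enumerate}
 \item[(a)] If $S_1,\dots,S_M$, with $M\le L$, are sets of at most $L$ sites at pairwise distance at least $L^A$, then
 \begin{equation}
  \sum_{i=1}^M\cK_{\sigma,\beta}(S_i)\le C\sqrt M .
 \end{equation}
 \item[(b)] If $H$ is $(s,\theta)$-aperiodic up to time $L$, then $\cK_{\sigma,\beta}(S)\le CL^{-1/4}$ for every set $S$ of at most $L$ sites. In this part $A$, but not $C$, also depends on $(s,\theta)$.
\end{enumerate}
\end{theorem}

By (a), for large $L$ only $O(\eta^{-2})$ well-separated regions can have defect above $\eta$. All other regions are nearly thermal at one common temperature.

\paragraph{Sketch of the learning protocol.}
The algorithm of Theorem~\ref{thm:mix} keeps a guess $\bx$ for $\bh$.
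\begin{enumerate}
 \item \emph{Reading a copy.} At random locations it tests whether a simulated bath with Hamiltonian $H(\bx)$ and inverse temperature $b$ heats or cools the copy, and adjusts $b$ until the flow balances.
 \item \emph{Training the thermometer.} It measures the stationarity residual at $b\bx$ on the same copy and takes a gradient step in $\bx$.
 \item \emph{Sorting.} After training, it keeps the copies that give one particular reading and passes them to the learner of \cite{Yang}.
\end{enumerate}

\subsection{Related works}

\paragraph{Hamiltonian learning.}
Learning from Gibbs states was developed in \cite{AAKS,HKT,BLMT,CAN}, and learning from metastable states in \cite{Ber,WYC,Yang}; see Table~\ref{tab}. We use the coercivity bound and the local learner of \cite{Yang} as black boxes. Our polynomials have large exponents, so \cite{Yang} remains the better guarantee when the input is known to be metastable. The linear methods of \cite{QR,BAL} apply to any stationary state, but they need a spectral gap in a state-dependent constraint matrix and cannot separate $H$ from other local conserved quantities. Artymowicz \cite{Art} learns from energy--entropy balance inequalities, which presuppose the KMS condition.

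\paragraph{Passivity.}
The equivalence of complete passivity with the KMS or ground-state condition is due to \cite{PW,Lenard}. Skrzypczyk, Silva and Brunner \cite{SSB} explain it through two-level subsystems with virtual temperatures. Our virtual spins are a local many-body version of that picture. Finitely many copies are treated in \cite{SG}, and the comparison with a Gibbs state of equal entropy, which underlies Lemma~\ref{lem:free}, appears in \cite{AF}. Other local notions of passivity and of energy minima are studied in \cite{FFH,CHPZ}. Hokkyo and Ueda \cite{HU} bound the work extractable from states that are locally thermal. Theorem~\ref{thm:pw} goes in the opposite direction.

\paragraph{Equivalence of ensembles.}
That small free energy implies local thermality is central to \cite{MAMW,BC}; see also \cite{Tasaki}. Those results compare marginals with the Gibbs state itself. They assume translation invariance or decay of correlations, and for inhomogeneous systems they average over regions. We prove the weaker KMS property, which is all that learning needs, under neither assumption. A free-energy argument alone leaves a small \emph{fraction} of the lattice uncontrolled. Reducing this to a bounded number of regions is the main step of our proof.

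\begin{table}[t]
\centering\footnotesize
\renewcommand{\arraystretch}{1.3}
\begin{tabularx}{\textwidth}{lXXX}
\toprule
 & \textbf{Input} & \textbf{Copies} & \textbf{Coefficients learned}\\
\midrule
\cite{CAN} & Gibbs state & $\tO(e^{\poly(\beta)}\epsilon^{-2}\log n)$ & all\\
\cite{Ber,WYC} & metastable for a bath & $\tO(e^{\poly(\beta)}\epsilon^{-2}\log n)$ & all\\
\cite{Yang} & metastable for a bath & $\tO(e^{O(\beta)}\epsilon^{-2}\log n)$ & all\\
Theorem~\ref{thm:main} & $k$-passive, energy concentrated in $I_\kappa$ & $\tO(e^{O(B)}\epsilon^{-2}\log n)$ & all but $\poly(1/\epsilon)$, up to scale\\
Theorem~\ref{thm:mix} & $k$-passive, energy distributed in $I_\kappa$ & $\poly(1/\epsilon)\log n$ & all but $\poly(1/\epsilon)$, up to scale\\
\bottomrule
\end{tabularx}
\caption{Guarantees for lattice Hamiltonians at constant success probability. The metastable results hold above an accuracy floor. Ours require $\poly(1/\epsilon)\le k\le n$.}
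\label{tab}
\end{table}

\subsection{Open questions}
\begin{enumerate}
 \item \emph{Exponents.} What are the true dependences of $k$ and $|\cE|$ on $\epsilon$? Can Theorem~\ref{thm:mix} reach the rate $\epsilon^{-2}$?
 \item \emph{Connected machines.} If \eqref{eq:passive} is imposed only on connected regions, the temperature may vary slowly in space. Can $H$ still be learned up to a slowly varying factor?
 \item \emph{General graphs.} Lemma~\ref{lem:free} uses that boxes have small boundaries. What replaces it on expanders?
\end{enumerate}

\section{Preliminaries and the Stationarity Test}

\subsection{Conventions and the KMS defect}

We write $\av O=\Tr[\sigma O]$, $O(t)=e^{itH}Oe^{-itH}$ and $|X|^2=X^*X$. A contraction is an operator of norm at most one. Distances are in the $\ell_1$ metric. We use the Lieb--Robinson bound \cite{LR} in the form $\norm{[X(t),P_j]}\le C|S|e^{C|t|-cd}$, for a contraction $X$ on $S$ and a term at distance $d$ from $S$. It also holds for the evolution under any partial sum of $H$.

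The notation $x\ll y$ means $y\ge x^A$ for a sufficiently large constant $A$. In a chain of such relations the first parameter exceeds a large constant, the exponents are chosen from left to right, and every parameter except the last is taken to be a fixed power of its predecessor. The last parameter is $k$, and $n\ge k$.

We first check the range of $\beta=\beta(E)$ for $E\in I_\kappa$. We have $n\log2\ge S(\rho_\beta)\ge\beta(E-E_{\min})$, so $\beta\le1/\kappa$. For the lower bound, let $X$ be a single-site Pauli that anticommutes with $P_j$. Then $\rho'=X\rho_\beta X$ is the Gibbs state of a Hamiltonian within $2q$ of $H$. Pinsker's inequality gives
\[
 \norm{\rho_\beta-\rho'}_1^2\le D(\rho_\beta\|\rho')+D(\rho'\|\rho_\beta)\le2q\beta\norm{\rho_\beta-\rho'}_1 .
\]
Hence $|\Tr\rho_\beta P_j|\le q\beta$ for all $j$, and $\beta\ge\kappa/q^2$. Also $\norm\bh_1\ge-E_{\min}\ge2\kappa n$. So at least $\kappa n$ terms have $|h_j|\ge\kappa/q$, and both $m$ and $\norm\bh_2^2$ are of order $n$.

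For a Schwartz function $F(\nu)=\int\widehat F(t)e^{i\nu t}dt$, put
\[
 X[F]=\int\widehat F(t)X(t)\,dt,\qquad
 \norm F_*=\int(1+|t|)|\widehat F(t)|\,dt,\qquad
 F_\beta(\nu)=e^{\beta\nu}F(\nu).
\]
Then $X[F_\beta]=\rho_\beta^{-1}X[F]\rho_\beta$. We define $\cK_{\sigma,\beta}(S)$ as the least number such that
\begin{equation}\label{eq:K}
 \bigl|\av{O\,X[F]}-\av{X[F_\beta]\,O}\bigr|\le\cK_{\sigma,\beta}(S)\bigl(\norm F_*+\norm{F_\beta}_*\bigr)
\end{equation}
for all contractions $O,X$ on $S$ and all $F$ for which $F$ and $F_\beta$ are Schwartz. It increases with $S$.

\subsection{Results used from the stationarity test}\label{sec:facts}

Fix $1\le B\le1/\kappa$. For $\bg\in[-B,B]^m$, let $\cL_{i,\bg}$ be the generator of \cite{CKG} at site $i$ that fixes $e^{-H(\bg)}$:
\begin{equation}\label{eq:ckg}
 \cL_{i,\bg}[\tau]=\sum_{X}\Bigl(\int\gamma(\omega)J_X(\omega)\tau J_X(\omega)^*\,d\omega+W_X\tau+\tau W_X^*\Bigr).
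\end{equation}
The sum is over the three Paulis at $i$, and $\gamma(\omega)=e^{-\max\{\omega+1/2,0\}}$. The operator $J_X(\omega)$ is obtained by multiplying the component of $X$ at Bohr frequency $y$ of $H(\bg)$ by $(2\pi)^{-1/4}e^{-(y-\omega)^2/4}$. The operator $W_X$ is obtained in the same way from $Q_X=\int\gamma(\omega)|J_X(\omega)|^2d\omega$, with multiplier $-1/(1+e^{y/2})$. This is the generator used in \cite{Yang} for the Hamiltonian $H(\bg/B)$ at inverse temperature $B$.

A state $\tau$ is \emph{$\zeta$-metastable for $\bg$} if $\max_i\norm{\cL_{i,\bg}[\tau]}_1\le\zeta$. The residual $\bR_\tau(\bg)$ has entries $R_{\tau,j}(\bg)=-\sum_i\Tr[P_j\cL_{i,\bg}[\tau]]$ and is linear in $\tau$. We use four facts from \cite{Yang}.

\begin{enumerate}
 \item[(F1)] \emph{Locality} (Lemma 2.3 and Appendices A.4 and C there). In induced trace norm, $\cL_{i,\bg}$ is bounded by $C$, is $C$-Lipschitz in $\norm\bg_\infty$, and is within $Ce^{-cr}$ of a generator supported on $\mathsf B(i,r)$. The entry $R_{\tau,j}(\bg)$ is within $Ce^{-cr}$ of the expectation of an observable of norm at most $C$ supported within distance $r$ of $P_j$.
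 \item[(F2)] \emph{Coercivity} (Corollary 4.6). There are constants $\mu,\zeta_*>0$ such that, if $\tau$ is $\zeta$-metastable for $\bg_*$ with $\zeta\le\zeta_*$, then for all $\bg\in[-B,B]^m$
 \[
  (\bg-\bg_*)\cdot\bR_\tau(\bg)\ge\mu\norm{\bg-\bg_*}_2^2-C\sqrt\zeta\,m .
 \]
 \item[(F3)] \emph{Measurement} (Section 5.1). For $\eta\in(0,1/2)$ there is a measurement within distance $C\log(1/\eta)$ of $P_j$, using $\poly\log(1/\eta)$ gates, whose outcome is $\pm Z_0$ with $Z_0\le C\eta^{-2}$. On every state $\tau$ its mean is within $\eta$ of $R_{\tau,j}(\bg)$.
 \item[(F4)] \emph{The local learner} (Lemmas 5.1--5.2 and Section 5.3). There is an algorithm with the costs stated in Theorem~\ref{thm:main} and the following property. Let $\tau'$ be $c\epsilon^2$-metastable for $\bg_*$. Suppose that for every term within distance $C/\epsilon$ of $P_j$, the marginals of the input and of $\tau'$ on the $C\log(1/\epsilon)$-neighborhood of that term differ by at most $c\epsilon^2$. Then $|\widehat g_j-g_{*,j}|\le\epsilon$ with probability at least $1-\delta/m$.
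\end{enumerate}
The main theorem of \cite{Yang} is stated for the input $\tau'$ itself. Its proof gives (F4) for two reasons. Lemma 5.2 there allows each estimate a bias of $\epsilon/\poly\log(1/\epsilon)$, and the outcomes are bounded by $\poly\log(1/\epsilon)$, so a marginal error $c\epsilon^2$ is tolerated. Moreover, the $j$th output depends only on estimates within distance $\poly\log(1/\epsilon)$ of $P_j$, so in the analysis all other estimates may be replaced by estimates made on $\tau'$.

\subsection{Technical overview}

\paragraph{1. Virtual spins (Section~\ref{sec:spins}).}
A nonthermal region can yield only a small amount of work, whereas cutting it out of the lattice costs its surface energy. We therefore act through operators with nearly sharp Bohr frequencies. These define a measurement whose outcome looks like a free classical spin with a random level splitting. Passivity of $\sigma$ implies passivity of any moderately large family of such spins.

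\paragraph{2. A reservoir inside the system (Sections~\ref{sec:free} and~\ref{sec:reservoir}).}
On a union of many large boxes, passivity forces nearly maximal entropy at the given energy. It follows that virtual spins at random locations are thermal, even when conditioned on other measurements. A large number of them form a heat reservoir.

\paragraph{3. An engine (Section~\ref{sec:engine}).}
If some event on the target spins were much more likely than at equilibrium, we could resample those spins, draw the required energy from the reservoir, and gain work. The reservoir may supply energy only in discrete steps, but this rounding loss is paid once for all targets together. That is why the number of nonthermal regions is bounded. For aperiodic dynamics the loss disappears.

\paragraph{4. Learning (Section~\ref{sec:learning}).}
Regions with small KMS defect can be glued into a metastable state, to which (F2) and (F4) apply. For variable energy, the identity $b\bx-\beta\bh=(b-\beta)\bx+\beta(\bx-\bh)$ splits the coercivity bound into two regret terms, one for the thermometer reading and one for the guess.

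\section{Virtual Spins}\label{sec:spins}

Sections~\ref{sec:spins} and~\ref{sec:pw} use parameters
\begin{equation}\label{eq:hier}
 L\ll\Gamma\ll K\ll V\ll T\ll1/\xi\ll k .
\end{equation}
Here $\Gamma$ is a frequency cutoff, $K$ is the number of reservoir spins, $1/V$ is a frequency resolution, $T$ is a time, and $\xi$ is an error per site.

\subsection{Infinitesimal passivity}

For Hermitian $G$ put $\cD(G)=\re\av{G[H,G]}$. Call $\sigma$ \emph{$k$-stable} if every Hermitian contraction $G$ on at most $k$ sites satisfies
\begin{equation}\label{eq:stable}
 |\av{[H,G]}|\le1/k,\qquad\cD(G)\ge-1/k .
\end{equation}

\begin{lemma}\label{lem:stable}
(a) For $k\ge C$, a $k$-passive state is $k^{1/10}$-stable.

(b) Let $\sigma$ be $k$-stable. Let finitely many operators $X_\alpha$ act on a common set of $k_1\le k$ sites, with $\sum_\alpha(|X_\alpha|^2+|X_\alpha^*|^2)\le4$. Then
\[
 \sum_\alpha\re\av{X_\alpha^*[H,X_\alpha]+X_\alpha[H,X_\alpha^*]}\ge-Ck_1/k .
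\]
\end{lemma}
\begin{proof}
(a) The function $e(x)=\av{e^{ixG}He^{-ixG}-H}$ is at least $-1/k$, and its second and fourth derivatives are at most $Ck^{1/10}$ in absolute value. We have $|e'(0)|=|\av{[H,G]}|$ and $e''(0)=2\cD(G)$. Expand at $x=\pm k^{-1/4}$.

(b) Let $G_l$ run over the Hermitian real and imaginary parts of the $X_\alpha$. The sum equals $2\sum_l\cD(G_l)=2\E\,\cD(G)$, where $G=\sum_lg_lG_l$ with independent standard Gaussians $g_l$. Since $\sum_lG_l^2\le2$, the bound for matrix Gaussian series \cite[Chapter 4]{Tropp} gives $\E\norm G^2\le Ck_1$. Now use $\cD(G)\ge-\norm G^2/k$.
\end{proof}

By (a), it suffices to prove Theorem~\ref{thm:pw} with ``$k$-stable'' in place of ``$k$-passive''. We do so, and use that form later. Until the end of Section~\ref{sec:pw}, $\sigma$ is $k$-stable and $k$-concentrated at $E\in I_\kappa$, and $\beta=\beta(E)$.

\subsection{Probes}

Let $S$ be a set of at most $T$ sites. Let $H^\flat$ be the sum of the terms supported within distance $C_0T$ of $S$. The \emph{patch} of $S$ consists of the sites within distance $C_0T+R$ of $S$. For a contraction $X$ on $S$, put $X^\flat(u)=e^{iuH^\flat}Xe^{-iuH^\flat}$. For a large constant $C_0$, the Lieb--Robinson bound gives
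\begin{equation}\label{eq:trunc}
 \norm{[H-H^\flat,X^\flat(u)]}\le T^{-2},\qquad\norm{X^\flat(u)-X(u)}\le2/T\qquad(|u|\le2T).
\end{equation}
With $\phi(u)=T^{-1/2}\cos(\pi u/2T)$, so that $\int_{-T}^T\phi^2=1$, define
\begin{equation}
 X_\nu=\frac1{\sqrt{2T}}\int_{-T}^T\phi(u)e^{-i\nu u}X^\flat(u)\,du,\qquad\nu\in\tfrac\pi T\mathbb Z .
\end{equation}

\begin{lemma}\label{lem:probe}
Let $X,Y$ be contractions on $S$, and let $R_\nu=[H,X_\nu]-\nu X_\nu$. Then
\begin{gather}
 \sum_\nu X_\nu^*X_\nu\le1,\qquad\sum_\nu R_\nu^*R_\nu\le CT^{-2},\qquad\sum_\nu\nu^2X_\nu^*X_\nu\le C|S|^2,\label{eq:sums}\\
 \Bigl\lVert\sum_\nu e^{i\nu t}Y_\nu^*X_\nu-\int_{-T}^T\phi(u)^2\,\bigl(Y^*X(t)\bigr)(u)\,du\Bigr\rVert\le\frac{C(1+|t|)}T.\label{eq:corr}
\end{gather}
The same bounds hold with the order of the two factors in each product reversed.
\end{lemma}
\begin{proof}
Parseval's identity gives $\sum_\nu Y_\nu^*ZX_\nu=\int\phi^2\,Y^\flat(u)^*ZX^\flat(u)\,du$ for every operator $Z$. Since $\phi(\pm T)=0$, integration by parts shows that $R_\nu$ is the Fourier coefficient of $i\phi'X^\flat+\phi[H-H^\flat,X^\flat]$, and that $i\nu X_\nu$ is the Fourier coefficient of $(\phi X^\flat)'$. Parseval's identity for these functions gives \eqref{eq:sums}.

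Next, $X_\nu(t)-e^{i\nu t}X_\nu=i\int_0^te^{i\nu(t-v)}R_\nu(v)\,dv$. By the operator Cauchy--Schwarz inequality, replacing $e^{i\nu t}X_\nu$ by $X_\nu(t)$ in \eqref{eq:corr} costs $C|t|/T$. Now take $Z=e^{itH}$ and use \eqref{eq:trunc}. The reversed products are handled in the same way.
\end{proof}

A \emph{probe} is a set $S$ together with a finitely supported probability distribution on contractions $X$ on $S$. For $\omega\in V^{-1}\mathbb Z$ with $|\omega|\le\Gamma$, let $\cJ(+,\omega)$ be the list of operators $\sqrt{\Pr(X)/2}\,X_\nu$ with $\omega\le\nu<\omega+1/V$. Let $\cJ(-,\omega)$ be the list of their adjoints. For $x=(z,\omega)$ with $z=\pm1$, put
\[
 M_x=\sum_{J\in\cJ(x)}J^*J,\qquad M_0=1-\sum_{x\ne0}M_x .
\]
By \eqref{eq:sums} these operators form a measurement on the patch, with at most $C\Gamma V$ outcomes. They satisfy
\begin{equation}\label{eq:sharp}
 \sum_{x=(z,\omega)}\sum_{J\in\cJ(x)}\bigl|[H,J]-z\omega J\bigr|^2\le CV^{-2},\qquad\norm{[H,M_x]}\le C/T\quad\text{for every outcome }x .
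\end{equation}
The second bound follows from $[H,X_\nu^*X_\nu]=X_\nu^*R_\nu-R_\nu^*X_\nu$ and Cauchy--Schwarz.

We regard the outcome $(z,\omega)$ as a \emph{virtual spin} with sign $z$, frequency $\omega$ and energy $\cH(z,\omega)=-z\omega/2$. The outcome $0$ has no sign and has energy zero. Given $\omega$, the thermal law of the sign is $\pi(z,\omega)=1/(1+e^{-\beta z\omega})$. Let $\sR$ be the Markov operator that keeps $\omega$ and redraws $z$ from $\pi$. The \emph{imbalance} of a probe with outcome law $p$ is
\begin{equation}\label{eq:imb}
 \Delta=\norm{p-\sR p}_1=\sum_{x\ne0}\bigl|\pi(\bar x)p(x)-\pi(x)p(\bar x)\bigr|,\qquad\bar x=(-z,\omega).
\end{equation}
Let $\Delta(S)$ be the largest imbalance in the state $\sigma$ of a probe consisting of one contraction on $S$.

\begin{lemma}[Imbalance controls the KMS defect]\label{lem:imb}
If $|S|\le L$, then $\cK_{\sigma,\beta}(S)\le C(\Delta(S)+L^{-2})$.
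\end{lemma}
\begin{proof}
Normalize $\norm F_*+\norm{F_\beta}_*=1$. The function $f=F+F_\beta$ is bounded by $1$ and is $1$-Lipschitz. We have $F(\nu)=\pi(-,\nu)f(\nu)$ and $F_\beta(\nu)=\pi(+,\nu)f(\nu)$. Round the frequencies, and remove those beyond the cutoff by \eqref{eq:sums}. For every contraction $X$ on $S$ this gives
\[
 \Bigl|\sum_\nu F(\nu)\av{X_\nu^*X_\nu}-F_\beta(\nu)\av{X_\nu X_\nu^*}\Bigr|\le C\bigl(\Delta(S)+V^{-1}+L^2\Gamma^{-2}\bigr).
\]
By polarization the same holds with $X_\nu^*$ replaced by $Y_\nu^*$, where $Y=O^*$. Insert the Fourier representations of $F$ and $F_\beta$ and apply \eqref{eq:corr}. Up to $C/T$, the expression becomes the average of $\av{(OX[F]-X[F_\beta]O)(u)}$ with weight $\phi(u)^2$.

It remains to remove the time average. Times $|t|>T$ in the definition of $X[F]$ contribute $O(1/T)$. For $|t|,|u|\le T$, replace $(OX(t))(u)$ by $Z(u)=O^\flat(u)X^\flat(u+t)$, at a cost $C/T$. By \eqref{eq:trunc} and \eqref{eq:stable}, $|\partial_u\av{Z(u)}|\le2/k+2T^{-2}$. So $\av{Z(u)}=\av{Z(0)}+O(1/T)$. The other order of the factors is identical.
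\end{proof}

\subsection{The virtual spins are passive}

Consider at most $2K$ probes with disjoint patches. Their joint outcome $x=(x_i)$ has law $p(x)=\av{\bigotimes_iM_{x_i}}$ and energy $\cH(x)=\sum_i\cH(x_i)$.

\begin{lemma}\label{lem:classical}
Let $c(x,x')=c(x',x)\ge0$ have row sums at most one, and let it vanish unless $x'$ is obtained from $x$ by flipping some signs. Then
\[
 \sum_{x,x'}p(x)c(x,x')\bigl(\cH(x')-\cH(x)\bigr)\ge-CK/V .
\]
\end{lemma}
\begin{proof}
For each ordered pair $(x,x')$, form all operators $Y=\sqrt{c(x,x')}\bigotimes_iY_i$, where $Y_i\in\cJ(x_i)$ if spin $i$ is flipped, and $Y_i=(M_{x_i}+1/T)^{1/2}$ otherwise. Since $c$ is symmetric, the whole family is closed under adjoints.

Put $M_x=\bigotimes_iM_{x_i}$ and $\widetilde M_x=\bigotimes_i(M_{x_i}+1/T)$. For a fixed pair, $\sum Y^*Y$ lies between $c(x,x')M_x$ and $c(x,x')\widetilde M_x$. Also $\sum_x\widetilde M_x\le1+CK\Gamma V/T\le2$. Lemma~\ref{lem:stable}(b) therefore gives
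\[
 \sum_Y\re\av{Y^*[H,Y]}\ge-1/V .
\]
Write $[H,Y]=(\cH(x')-\cH(x))Y+\sum_iY^{(i)}$. Here $Y^{(i)}$ is $Y$ with its $i$th factor replaced by $[H,Y_i]-z_i\omega_iY_i$ if spin $i$ is flipped, and by $[H,Y_i]$ otherwise. These replacements are supported in the $i$th patch.

For $M\ge0$ and $y>0$, the integral formula for the square root gives $\norm{[H,(M+y)^{1/2}]}\le\norm{[H,M]}/(2\sqrt y)$. So in the unflipped case $\norm{[H,Y_i]}\le CT^{-1/2}$. Using \eqref{eq:sharp} and the row sums of $c$,
\[
 \sum_Y|Y^{(i)}|^2\le C\bigl(V^{-2}+\Gamma V/T\bigr)\le CV^{-2}.
\]
By Cauchy--Schwarz, the terms $Y^{(i)}$ contribute at most $CK/V$ in total. In the main term, $|\cH(x')-\cH(x)|\le2K\Gamma$, so replacing $\sum Y^*Y$ by $c(x,x')M_x$ costs at most $CK^2\Gamma^2V/T\le1/V$.
\end{proof}

\section{From Passivity to the KMS Condition}\label{sec:pw}

\subsection{Small free energy on average}\label{sec:free}

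Partition $\Lambda$ into $n_0$ boxes with side lengths between $\ell=\lceil\xi^{-10}\rceil$ and $2\ell$. For a box $U$, let $H_U$ be the sum of the terms inside $U$, and let $\rho_U$ be its Gibbs state at $\beta$.

\begin{lemma}\label{lem:free}
Perform any measurement on at most $1/\xi$ sites, with at most $e^{1/\xi}$ outcomes $y$. Let $\sigma_U^y$ be the conditional state of a box $U$ that contains no measured site. Summing over all such boxes,
\[
 \sum_U\E_y\,D(\sigma_U^y\|\rho_U)\le C\xi n .
\]
\end{lemma}
\begin{proof}
Put $v=n/n_0$, $e=E/n_0$ and $\psi(b)=n_0^{-1}\log\Tr e^{-bH}+be$. This convex function has its minimum $s_0$ at $b=\beta$. Also $\psi(0)=v\log2$, and $\psi(b)\ge b\kappa v$ for $b\ge0$.

Draw $\ell$ boxes independently and uniformly. Let $Q$ be their union, $H_Q=\sum H_U$, and $\psi_Q(b)=\ell^{-1}\sum\log\Tr e^{-bH_U}+be$. With probability at least $1-C\xi$, the following hold:
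\begin{enumerate}
 \item[(i)] the boxes are distinct and contain no measured site;
 \item[(ii)] $|\psi_Q-\psi|\le\xi v$ on $[0,4/\kappa]$;
 \item[(iii)] $\av{(H_Q-\ell e)^2}\le(\xi^2\ell v)^2$.
\end{enumerate}
Indeed, (i) holds because $n$ is large. The terms joining different boxes have total norm at most $Cn/\ell$, so (ii) follows from Chebyshev's inequality on a grid of $C/\xi$ values of $b$. For the same reason the left side of (iii) has mean at most $C\ell^2v^2(1/k+1/\ell)$, and Markov's inequality applies. Fix such a $Q$.

\emph{There are many states of lower energy.} By (ii), the function $\psi_Q(b)-2b\xi v$ is larger at $4/\kappa$ than at $0$. Let $b_*<4/\kappa$ be its minimizer on $[0,4/\kappa]$. The Gibbs state of $H_Q$ at $b_*$ has mean energy at most $\ell(e-2\xi v)$. Its entropy is $\ell(\psi_Q(b_*)-2b_*\xi v)\ge\ell(s_0-C\xi v)$. It is a product over boxes, so its energy variance is at most $C\ell v^2$, and half of its weight lies within $\xi\ell v$ of the mean. Hence the subspace $\{H_Q\le\ell(e-\xi v)\}$ has dimension at least $\exp[\ell(s_0-C_1\xi v)]$ for some constant $C_1$.

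\emph{The entropy of $\sigma_Q$ is large.} Let $\Pi$ project onto the eigenvectors of $\sigma_Q$ with eigenvalue at least $\exp[-\ell(s_0-(C_1+1)\xi v)]$. Suppose $\Pi\ne0$. The low-energy subspace contains $\lfloor e^{\xi\ell v}\rfloor$ orthogonal subspaces of dimension $\operatorname{rank}\Pi$. One of them, with projector $\Pi'$, has $\av{\Pi'}\le2e^{-\xi\ell v}$. Let $X$ be a partial isometry from $\Pi$ to $\Pi'$, and apply Lemma~\ref{lem:stable}(b) to it. Replacing $H$ by $H_Q$ in the commutators costs at most $Cv$. By (iii) and Cauchy--Schwarz,
\[
 \re\av{X^*[H_Q,X]}\le-\av\Pi\,\xi\ell v+\xi^2\ell v,\qquad
 |\av{X[H_Q,X^*]}|\le C\ell v\av{\Pi'}^{1/2}.
\]
Thus $\av\Pi\le C\xi$. This gives $S(\sigma_Q)\ge\ell(s_0-C\xi v)$. With (ii) and (iii) we obtain $D(\sigma_Q\|\bigotimes_U\rho_U)\le C\xi\ell v$.

Conditioning on $y$ raises this relative entropy on average by at most the entropy of $y$, which is at most $1/\xi\le\xi\ell v$. Relative entropy with respect to a product state is superadditive, so $\sum_{U\subset Q}\E_yD(\sigma_U^y\|\rho_U)\le C\xi\ell v$. Each summand is always at most $Cv$. Averaging over $Q$ proves the lemma.
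\end{proof}

\subsection{The reservoir}\label{sec:reservoir}

By Lemma~\ref{lem:short}, every $H$ with $I_\kappa\ne\emptyset$ is aperiodic up to a constant time $t_0\le1$, with constant parameters. So in both parts of Theorem~\ref{thm:pw}, $H$ is $(s,\theta)$-aperiodic up to a time $\Omega$, with $\Omega=t_0$ in (a) and $\Omega=L$ in (b). In this subsection constants may depend on $(s,\theta)$.

The \emph{reservoir probe} at site $i$ consists of $S=\mathsf B(i,s)$ and a uniformly random Pauli string on $S$.

\begin{lemma}[A random virtual spin is thermal]\label{lem:random}
Fix at most $2K$ probes with disjoint patches, and add the reservoir probe at a uniformly random site $i$. Let $p$ be the joint law, and let $\sR_i$ redraw the new sign. Then
\[
 \E_i\bigl[\mathbf 1(\text{all patches are disjoint})\,\norm{p-\sR_ip}_1\bigr]\le CV^{-1/3}.
\]
\end{lemma}
\begin{proof}
We use dissipation of free energy, in the spirit of Holley \cite{Holley}. Let $\tau$ be a full-rank state on a box $U$, and consider a probe whose patch lies in $U$. Evolve $\tau$ under the Lindbladian with jump operators $\sqrt{\pi(\bar x)}\,J$ for $J\in\cJ(x)$. Its norm is at most $2$. Write $p_\tau(x)=\Tr[\tau M_x]$ and $f(x)=\pi(\bar x)p_\tau(x)$.

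In an eigenbasis of $\tau$, the log-sum inequality gives
\[
 \frac{dS}{dt}=\sum_{x\ne0}\pi(\bar x)\sum_{J\in\cJ(x)}\sum_{a,b}|J_{ab}|^2\tau_b\log\frac{\tau_b}{\tau_a}
 \ge\sum_{x\ne0}f(x)\log\frac{p_\tau(x)}{p_\tau(\bar x)} .
\]
By \eqref{eq:sharp}, the energy changes at rate $\sum_xf(x)z\omega+O(1/V)$. Since $\beta z\omega=\log(\pi(x)/\pi(\bar x))$, Pinsker's inequality and \eqref{eq:imb} give
\[
 \frac d{dt}D(\tau\|\rho_U)\le-\sum_{x\ne0}f(x)\log\frac{f(x)}{f(\bar x)}+\frac CV\le-\frac{\Delta^2}2+\frac CV .
\]
Now take probes with disjoint patches in $U$ and initial imbalances $\Delta_i$. Run the $i$th Lindbladian at speed $\Delta_i/16$, all simultaneously, for unit time. The marginal on patch $i$ is affected only by its own Lindbladian, so its imbalance stays above $\Delta_i/2$. Relative entropy is nonnegative, hence
\[
 D(\tau\|\rho_U)\ge\sum_i\bigl(c\Delta_i^3-C/V\bigr).
\]
By continuity this holds for all $\tau$.

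Let $y$ be the outcome of the fixed probes. Then $\norm{p-\sR_ip}_1=\E_y\Delta_i(\sigma^y)$. For all but a fraction $1/V$ of the sites, the patch lies in a box with no measured site. These sites split into $CT^D$ classes with disjoint patches. By Lemma~\ref{lem:free}, the sum of $\E_y\Delta_i(\sigma^y)^3$ over them is at most $CT^D\xi n+Cn/V\le Cn/V$. Jensen's inequality finishes the proof.
\end{proof}

Place $K$ reservoir probes at independent uniform sites. Let $\omega$ be the list of their frequencies, including which outcomes are $0$. The next lemma says that the reservoir can supply a prescribed amount of energy without changing its law.

\begin{lemma}[Shifting the reservoir energy]\label{lem:shift}
There are an absolute constant $C_2$ and a function $\eta(\omega)\ge0$ with $\E[\mathbf 1(\text{patches disjoint})\,\eta(\omega)]\le K^{-1/4}$ such that the following holds. For all $\omega$, all $|v|\le2L\Gamma$ and all $u_0>0$, two sign vectors $z,z'$, each with the product law $\pi$, can be coupled so that
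\[
 \Pr\bigl\{|\cH(z',\omega)-\cH(z,\omega)+v|\le u_0\bigr\}\ge1-\frac{C_2}{u_0\Omega}-\eta(\omega).
\]
\end{lemma}
\begin{proof}
For the reservoir probe at $i$ and a constant $\omega_1$, put $Y_i(t)=\sum_{|\omega|\le\omega_1}\sum_z(1-\cos\omega t)M_{z,\omega}$. For a Pauli string $P$ we have $\sum_\nu P_\nu^*P_\nu=\sum_\nu P_\nu P_\nu^*=1$. The average of $Pe^{itH}P$ over the strings on $S$ has norm $\Phi_S(t)$. So Lemma~\ref{lem:probe} gives
\[
 Y_i(t)\ge1-\Phi_{\mathsf B(i,s)}(t)-C\omega_1^{-2}-C(1+|t|)/V .
\]
Choose $\omega_1$ large. For each $t\in[t_0/2,\Omega]$, at least a fraction $cL^{-s}$ of the sites then have $Y_i(t)\ge c$. Smaller $t$ are covered by $Y_i(t)\ge l^{-2}Y_i(lt)$, valid for integers $l\ge1$. Thus for each $|t|\le\Omega$, a fraction $cL^{-s}$ of the sites have $Y_i(t)\ge c\min\{1,t^2\}$.

Given $\omega$, the characteristic function $\varphi$ of the energy under $\pi$ satisfies
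\[
 |\varphi(t)|^2=\prod_i\bigl[1-2\pi(+,\omega_i)\pi(-,\omega_i)(1-\cos\omega_it)\bigr].
\]
For disjoint patches, the mean of this product over $\omega$ is the expectation of a tensor product of operators between $0$ and $1-cY_i(t)$. Bound it by the product of their norms and average over the independent sites:
\begin{equation}\label{eq:char}
 \E\bigl[\mathbf 1(\text{disjoint})|\varphi(t)|^2\bigr]\le\exp\bigl(-cKL^{-s}\min\{1,t^2\}\bigr),\qquad|t|\le\Omega .
\end{equation}
Let $Z$ be an independent variable with a fixed Schwartz density whose Fourier transform is supported in $[-1,1]$. Let $f$ be the density of $\cH+Z/\Omega$. Its variance is at most $CK$, because $\omega^2\pi(+,\omega)\pi(-,\omega)$ is bounded. Apply Cauchy--Schwarz within $K^{3/4}$ of the mean and Chebyshev's inequality outside. This gives
\[
 \norm{f-f(\cdot+v)}_1\le CL\Gamma K^{3/8}\norm{f'}_2+CK^{-1/2}=:\eta(\omega).
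\]
We have $\norm{f'}_2^2\le\int_{-\Omega}^\Omega t^2|\varphi(t)|^2dt$. By \eqref{eq:char}, the mean of $\eta$ on the disjointness event is at most $\poly(L,\Gamma)K^{-3/8}\le K^{-1/4}$.

A maximal coupling of $(z,Z)$ and $(z',Z')$ achieves $\cH(z')+Z'/\Omega=\cH(z)+Z/\Omega-v$ with probability at least $1-\eta(\omega)$. Finally, $\Pr\{|Z|+|Z'|>u_0\Omega\}\le C_2/(u_0\Omega)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pw}}\label{sec:engine}

On each target set $S_i$, choose a probe of imbalance $\Delta(S_i)$. In part (b) there is one target. For large $A$ the target patches are disjoint. Add $K$ reservoir probes at independent uniform sites. Since $n$ is large, all patches are disjoint with probability at least $1-1/K$.

Let $p$ be the joint law, and let $p'$ be obtained from it by redrawing all reservoir signs. The maps $\sR_i$ are contractions in $\ell_1$, so $\norm{p-p'}_1\le\sum_i\norm{p-\sR_ip}_1$. By Lemmas~\ref{lem:random} and~\ref{lem:shift} and Markov's inequality, we can fix the sites so that the patches are disjoint and
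\begin{equation}
 \norm{p-p'}_1\le K^{-1/5},\qquad\E_p\,\eta\le K^{-1/5}.
\end{equation}

\paragraph{The engine.}
Write $x=(\omega,y,z)$, where $\omega$ lists all frequencies, $y$ the target signs and $z$ the reservoir signs. We suppress $\omega$ in $\pi$ and $\cH$. Then $p'(x)=p(\omega,y)\pi(z)$, and $\pi(x)=\pi(y)\pi(z)$ is proportional to $e^{-\beta\cH(x)}$ for fixed $\omega$. Let $p^\pi$ be the law of the target outcomes after all target signs are redrawn.

Fix a set $\cB$ of target outcomes and numbers $0<u_0<u\le\Gamma$. For a pair $y,y'$ put $v=\cH(y')-\cH(y)+u$. Let $\chi_v(z,z')$ be the coupling of Lemma~\ref{lem:shift}, restricted to its success event. For $x,x'$ with the same $\omega$, define
\[
 f(x,x')=\mathbf 1_\cB(x)\,\pi(y)\,\pi(y')\,\chi_v(z,z').
\]
If $f(x,x')>0$, then $\cH(x)-\cH(x')\in[u-u_0,u+u_0]$, so $1\le\pi(x')/\pi(x)\le e^{\beta(u+u_0)}$. For such pairs set
\[
 c(x,x')=c(x',x)=\frac{f(x,x')}{2\pi(x')},
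\]
and set $c=0$ otherwise. Both marginals of $f$ are at most $\pi$, so the row sums of $c$ are at most one.

Since $p'(x)/\pi(x)=p(\omega,y)/\pi(y)$, the downward and upward probability flows under $p'$ satisfy
\begin{align*}
 \sum_{f(x,x')>0}p'(x)c(x,x')&\ge\tfrac12e^{-\beta(u+u_0)}\Bigl[\Bigl(1-\frac{C_2}{u_0\Omega}\Bigr)p(\cB)-K^{-1/5}\Bigr],\\
 \sum_{f(x,x')>0}p'(x')c(x',x)&\le\tfrac12p^\pi(\cB).
\end{align*}
A downward move gains at least $u-u_0$, and an upward move costs at most $u+u_0$. Lemma~\ref{lem:classical}, whose error is at most $1/K$, therefore gives
\begin{equation}\label{eq:engine}
 (u-u_0)e^{-\beta(u+u_0)}\Bigl[\Bigl(1-\frac{C_2}{u_0\Omega}\Bigr)p(\cB)-K^{-1/5}\Bigr]
 \le(u+u_0)\bigl[p^\pi(\cB)+2K^{-1/5}\bigr]+\frac2K .
\end{equation}

\paragraph{Part (a).}
Take $\Omega=t_0$, $u_0=2C_2/t_0$ and $u=2u_0$. Then \eqref{eq:engine} gives, for every $\cB$,
\begin{equation}\label{eq:dom}
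 p(\cB)\le Cp^\pi(\cB)+1/L .
\end{equation}
For target $i$, take the sign function that attains the $\ell_1$ norm in \eqref{eq:imb}, and subtract its $\pi$-mean given the frequency. The result is a function $Z_i$ of the $i$th outcome with $|Z_i|\le2$ and $\E_pZ_i=\Delta(S_i)$. Under $p^\pi$, the $Z_i$ are centered and independent given the frequencies. So $p^\pi(\sum_iZ_i>t)\le4M/t^2$. By \eqref{eq:dom},
\[
 \sum_i\Delta(S_i)\le\int_0^{2M}p\Bigl(\sum_iZ_i>t\Bigr)dt\le C\sqrt M+2M/L .
\]
Lemma~\ref{lem:imb} now gives (a).

\paragraph{Part (b).}
Take $\Omega=L$, $u_0=L^{-1/2}$ and $u=L^{-1/4}$. Then \eqref{eq:engine} gives $p(\cB)\le p^\pi(\cB)+CL^{-1/4}$ for every $\cB$. Hence $\Delta(S)\le CL^{-1/4}$, and Lemma~\ref{lem:imb} applies. The parameters $(s,\theta)$ affected only the exponents in \eqref{eq:hier}. \qed

\section{Self-Calibrating Thermometry and Proofs of the Learning Theorems}\label{sec:learning}

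Throughout this section $\beta\in[\kappa/q^2,B]$.

\subsection{From the KMS condition to metastability}

\begin{lemma}\label{lem:drift}
For any state $\sigma$, if $\mathsf B(i,r)\subset S$, then
$\norm{\Tr_{S^c}\cL_{i,\beta\bh}[\sigma]}_1\le C\cK_{\sigma,\beta}(S)+Ce^{-cr}$.
\end{lemma}
\begin{proof}
Consider one Pauli $X$ in \eqref{eq:ckg} and drop it from the subscripts. Write $Y'=\rho_\beta^{-1}Y\rho_\beta$ and $y=\beta\nu$. Two integrations by parts in time give $\norm{J(\omega)}\le C/(1+\omega^2)$. By the Lieb--Robinson bound, $J(\omega)$ differs from its normalized partial trace onto $S$ by at most $C\min\{e^{-cr},(1+\omega^2)^{-1}\}$. The integral of this error over $\omega$ is exponentially small in $r$.

Completing the square gives $J(\omega)'=e^{\omega+1}J(\omega+2)$. Since $\gamma(\omega)\le\min\{1,e^{-\omega}\}$, we can write $\gamma(\omega)J(\omega)=X[F]$ with $\norm F_*+\norm{F_\beta}_*\le C$, uniformly in $\omega$.

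Likewise $Q'=e^2\int\gamma(\omega)J(\omega-2)^*J(\omega+2)\,d\omega$. So $\widetilde Q=2Q+Q'+(Q')^*$ is bounded and within $Ce^{-cr}$ of an operator on $S$. We have $W=\widetilde Q[F]$ with
\[
 F=-\frac1{(1+e^{y/2})(1+e^y)(1+e^{-y})},\qquad F_\beta=-\frac1{(1+e^{y/2})(1+e^{-y})^2},
\]
and both functions are Schwartz.

Let $O$ be a contraction on $S$. Apply \eqref{eq:K} to move $\gamma J$ past $J^*O$, and to move $W$ past $O$. Up to the error in the statement,
\[
 \int\gamma\av{J^*OJ}\,d\omega+\av{OW}+\av{W^*O}
 \approx\Bigl\langle\Bigl(\int\gamma J'J^*d\omega+W'+W^*\Bigr)O\Bigr\rangle .
\]
Summed over $X$, the left side is $\Tr[O\,\cL_{i,\beta\bh}[\sigma]]$, and the operator in parentheses is $\rho_\beta^{-1}\cL_{i,\beta\bh}[\rho_\beta]=0$.
\end{proof}

For an integer $\ell\ge C$, let $S_j^\ell$ be the set of sites within distance $D\ell$ of $\supp P_j$. Define the seminorm
\begin{equation}
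 d_j^\ell(\tau,\beta)=\sum_{i:\ \mathsf B(i,\sqrt\ell)\subset S_j^\ell}\bigl\lVert\Tr_{\Lambda\setminus S_j^\ell}\cL_{i,\beta\bh}[\tau]\bigr\rVert_1 .
\end{equation}

\begin{lemma}[Gluing]\label{lem:glue}
For every state $\tau$ there is a state $\tau'$ that is $C\ell^{-1/2}$-metastable for $\beta\bh$ and has the following property. For every $j$, the marginals of $\tau$ and $\tau'$ on the $\sqrt\ell$-neighborhood of $P_j$ differ by at most $C\ell^{-1/2}+2\sqrt\ell\,d_j^\ell(\tau,\beta)$.
\end{lemma}
\begin{proof}
Cut $\Lambda$ into cells by a uniformly shifted grid of side $\ell$. Call a site $i$ deep if $\mathsf B(i,\sqrt\ell)$ lies in its cell. Call a cell $U$ good if $\norm{\Tr_{U^c}\cL_{i,\beta\bh}[\tau]}_1\le\ell^{-1/2}$ at all its deep sites. Put the marginal of $\tau$ on each good cell and the marginal of $\rho_\beta$ on every other cell. Let $\tau'$ be the tensor product, averaged over the shift.

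A fixed site is deep with probability $1-O(\ell^{-1/2})$. In that case (F1) bounds its drift in the product state by $\ell^{-1/2}+Ce^{-c\sqrt\ell}$. Otherwise the drift is at most $C$. This proves metastability. The $\sqrt\ell$-neighborhood of $P_j$ lies in one cell with probability $1-O(\ell^{-1/2})$. That cell lies in $S_j^\ell$, so it is good unless $d_j^\ell(\tau,\beta)>\ell^{-1/2}$.
\end{proof}

We record two consequences. First, by (F1), (F2) and homogeneity, every positive operator $\tau$ satisfies
\begin{equation}\label{eq:coer}
 (\bg-\beta\bh)\cdot\bR_\tau(\bg)\ge\bigl(\mu\norm{\bg-\beta\bh}_2^2-C\ell^{-1/4}m\bigr)\Tr\tau-C\sqrt\ell\sum_jd_j^\ell(\tau,\beta).
\end{equation}
Second, put $\ell_*=\lceil C\epsilon^{-4}\rceil$ with $C$ large. By (F4), the local learner run on a state $\tau$ returns $\beta h_j$ within $\epsilon$, with probability at least $1-\delta/m$, provided that
\begin{equation}\label{eq:suff}
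 d_{j'}^{\ell_*}(\tau,\beta)\le1/\ell_*\quad\text{for every term $j'$ within distance $C/\epsilon$ of $P_j$.}
\end{equation}

\subsection{The exceptional set and the proof of Theorem~\ref{thm:main}}

Let $\Theta$ be a union of balls of a fixed radius around independent, uniformly random terms. It may be empty. Suppose that $|S_j^\ell\cup\Theta|\le L$ always, and that $\ell\le L\ll k'\le n$.

\begin{lemma}\label{lem:exc}
Let each state $\sigma_e$ be $k'$-stable and $k'$-concentrated at $E_e\in I_\kappa$. Let $\beta_e=\beta(E_e)$, and let $(\alpha_e)$ be a probability vector. Outside a set $\cE_0$ of at most $\poly(L)$ indices,
\begin{equation}\label{eq:exc}
 \sum_e\alpha_e\,\E_\Theta\,\cK_{\sigma_e,\beta_e}(S_j^\ell\cup\Theta)\le CL^{-1/4}.
\end{equation}
If $H$ is $(s,\theta)$-aperiodic up to time $L$, and the exponent in $L\ll k'$ is large in terms of $(s,\theta)$, then $\cE_0=\emptyset$.
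\end{lemma}
\begin{proof}
The last statement is Theorem~\ref{thm:pw}(b). For the first, suppose that $L$ indices violate \eqref{eq:exc} and that their sets $S_j^\ell$ are pairwise $L^A$ apart. Give each an independent copy of $\Theta$. Since $n$ is large, the enlarged sets are still pairwise $L^A$ apart with probability at least $1-1/L$. Averaging Theorem~\ref{thm:pw}(a) gives $CL^{3/4}\le C\sqrt L+1$, which is false for large $L$. So a maximal separated family of violating indices has fewer than $L$ members, and every violating index lies within $\poly(L)$ of one of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $\ell_*\ll L\ll k'=k^{1/10}$. Apply Lemma~\ref{lem:exc} to the single state $\sigma$, with $\ell=\ell_*$ and $\Theta=\emptyset$. By Lemma~\ref{lem:drift}, every $j\notin\cE_0$ satisfies
\[
 d_j^{\ell_*}(\sigma,\beta)\le C\ell_*^D\bigl(L^{-1/4}+e^{-c\sqrt{\ell_*}}\bigr)\le1/\ell_* .
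\]
Let $\cE$ consist of the terms within distance $C/\epsilon$ of $\cE_0$. Then $|\cE|\le\poly(1/\epsilon)$, and \eqref{eq:suff} holds for all $j\notin\cE$. A union bound completes the proof.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:mix} and~\ref{thm:aper}}

Take $B=1/\kappa$ and choose
\[
 \ell_*\ll1/\eta\ll\ell\ll L\ll k'\ll k .
\]
Use the measurement (F3) at accuracy $\eta$. Color the terms with $\chi=\poly\log(1/\eta)$ colors so that measurements of the same color have disjoint supports. Put $N_0=\lceil Z_0/\eta\rceil$ and $N_1=\lceil(\chi Z_0/\eta)^2\rceil$.

\begin{algorithm}[H]
\caption{Reading the temperature of one copy}\label{alg:read}
\begin{algorithmic}[1]
\Require A guess $\bx\in[-1,1]^m$ and one copy of the state.
\State Set $b=0$ and draw $t$ uniformly from $\{0,\dots,N_0^2-1\}$.
\For{$t$ steps}
 \State Draw a uniform term $j$ and apply (F3) at $\bg=b\bx$, with outcome $Z$.
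 \State Draw $y\in\{\pm1\}$ with mean $x_jZ/Z_0$. Replace $b$ by $b-yB/N_0$, clipped to $[0,B]$.
\EndFor
\State \Return $b$ and the copy.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Learning from a locally passive state}\label{alg:learn}
\begin{algorithmic}[1]
\State Set $\bx_0=\mathbf 0$.
\For{$l=0,\dots,N_1-1$}
 \State Run Algorithm~\ref{alg:read} with $\bx_l$ on a fresh copy, obtaining $b$.
 \State On that copy, apply (F3) at $b\bx_l$ to all terms $j$ of a random color, with outcomes $Z_j$.
 \State Set $v_j=\chi Z_j$ for these terms and $v_j=0$ for the others.
 \State Set $\bx_{l+1}=\bx_l-\eta(\chi Z_0)^{-2}\mathbf v$, clipped to $[-1,1]^m$.
\EndFor
\State Let $\bx$ be uniform among $\bx_0,\dots,\bx_{N_1-1}$. Run Algorithm~\ref{alg:read} once, obtaining $b_*$.
\State Run Algorithm~\ref{alg:read} with $\bx$ on fresh copies, and keep those that read $b_*$.
\State \Return the output of the local learner (F4) on the kept copies, with $\delta=1/20$.
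\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
By Lemma~\ref{lem:stable}(a) and Lemma~\ref{lem:cond}, the $k'$-site marginals of $\sigma$ are within $1/k'$ of those of a mixture $\sum_e\alpha_e\sigma_e$ as in Lemma~\ref{lem:exc}. The analysis below uses only the law of $b$, the mean of each $v_j$, and the local marginals of the state conditioned on a reading of probability at least $c/N_0$. Each of these involves at most $L$ qubits of a copy. Replacing $\sigma$ by the mixture therefore changes each of them by less than $\eta$, which the bounds below and (F4) tolerate. We make this replacement.

\emph{The measured states are still nearly thermal.} Let $\Theta$ be the union of the $N_0^2$ measurement supports of Algorithm~\ref{alg:read}, drawn in advance. Its law does not depend on $\bx$. Let $\cE_0$ be given by Lemma~\ref{lem:exc}. Fix $\bx$, and let $\tau_{e,b}$ be $\alpha_e$ times the unnormalized state returned with reading $b$ on input $\sigma_e$.

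Let $\ell'\in\{\ell_*,\ell\}$. Except with probability $1/L$, the set $\Theta$ misses $S_j^{\ell'}$. The measurements then commute with the generators in $d_j^{\ell'}$, once these are truncated to radius $\sqrt{\ell'}$. A measurement does not increase the trace norm summed over its outcomes. So Lemma~\ref{lem:drift}, applied on $S_j^{\ell'}\cup\Theta$, and \eqref{eq:exc} give
\begin{equation}\label{eq:post}
 \sum_{e,b}d_j^{\ell'}(\tau_{e,b},\beta_e)\le C\ell'^D\bigl(L^{-1/4}+e^{-c\sqrt{\ell'}}\bigr),\qquad j\notin\cE_0 .
\end{equation}
For $j\in\cE_0$ the left side is at most $C\ell'^D$.

\emph{The inner loop.} We use the regret bound for projected gradient steps \cite{Zinkevich}. Since $\beta_e\in[0,B]$, one step of Algorithm~\ref{alg:read} satisfies
\[
 (b_{\rm new}-\beta_e)^2\le(b-\beta_e)^2-2(B/N_0)(b-\beta_e)y+(B/N_0)^2 .
\]
Hence the average of $\E[(b-\beta_e)y]$ over $N_0^2$ steps is at most $B/N_0$. Each step uses a fresh uniform term, so (F3) turns this into
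\begin{equation}\label{eq:inner}
 \sum_b(b-\beta_e)\,\bx\cdot\bR_{\tau_{e,b}}(b\bx)\le C\eta m\,\alpha_e .
\end{equation}
Apply \eqref{eq:coer} to $\tau_{e,b}$ with $\bg=b\bx$, and write $b\bx-\beta_e\bh=(b-\beta_e)\bx+\beta_e(\bx-\bh)$. Sum over $b$, subtract \eqref{eq:inner}, divide by $\beta_e\in[\kappa/q^2,B]$, and sum over $e$. By \eqref{eq:post}, and because $|\cE_0|/m$ is negligible, we obtain
\begin{equation}\label{eq:outer}
 (\bx-\bh)\cdot\sum_{e,b}\bR_{\tau_{e,b}}(b\bx)\ge c\,\mathrm{Err}(\bx)-C\eta m,\qquad
 \mathrm{Err}(\bx)=\sum_{e,b}\Tr\tau_{e,b}\,\norm{b\bx-\beta_e\bh}_2^2 .
\end{equation}

\emph{The outer loop.} At $\bx=\bx_l$, the mean of $\mathbf v$ is within $O(\eta)$, in each coordinate, of the vector sum in \eqref{eq:outer}. Also $\norm{\mathbf v}_2^2\le m(\chi Z_0)^2$ and $\norm{\bx_0-\bh}_2^2\le m$. The same regret bound shows that the average of $\E[(\bx_l-\bh)\cdot\mathbf v]$ over $l$ is at most $\eta m$. So the selected $\bx$ has $\E\,\mathrm{Err}(\bx)\le C\eta m$.

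\emph{Sorting.} Let $\lambda(b)$ be $b\,\bx\cdot\bh/\norm\bh_2^2$, clipped to $[\kappa/q^2,B]$. Then
\[
 |\lambda(b)-\beta_e|\le\norm{b\bx-\beta_e\bh}_2/\norm\bh_2,\qquad\text{so}\qquad\E|\lambda(b)-\beta_e|\le C\sqrt\eta .
\]
There are $N_0+1$ possible readings. With probability at least $9/10$ over $(\bx,b_*)$, the reading $b_*$ has probability at least $1/(20(N_0+1))$, and the conditional mean of $|\lambda(b_*)-\beta_e|$ is at most $C\sqrt\eta$. Suppose both hold. Let $\lambda=\lambda(b_*)$, and let $\tau$ be the normalized state of a kept copy. By \eqref{eq:post} and the Lipschitz bound in (F1), every $j\notin\cE_0$ satisfies
\[
 d_j^{\ell_*}(\tau,\lambda)\le C\ell_*^D\Bigl(\sqrt\eta+N_0L^{-1/4}+N_0e^{-c\sqrt{\ell_*}}\Bigr)\le1/\ell_* .
\]
The last step uses that $N_0$ is a fixed power of $\ell_*$ and that $\ell_*$ exceeds a large constant.

Thus \eqref{eq:suff} holds outside the $(C/\epsilon)$-neighborhood $\cE$ of $\cE_0$. The local learner returns $\lambda h_j$ within $\epsilon$ for all $j\notin\cE$, with probability at least $19/20$. Each kept copy costs $O(N_0)$ copies in expectation, and we abort at twenty times the resulting bound on the total. The overall success probability is at least $3/4$. The number of copies is $\poly(1/\epsilon)\log n$, and each is processed in time $\tO(n)$.
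\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:aper}]
In both proofs $L=\poly(1/\epsilon)$ was chosen without reference to $(s,\theta)$. If $H$ is aperiodic up to time $L$, enlarge $k'$ and $k$ as Lemma~\ref{lem:exc} requires. Then $\cE_0=\emptyset$, and so $\cE=\emptyset$.
\end{proof}

\appendix

\section{Conditioning on the Energy Density}

\begin{lemma}\label{lem:cond}
Let $k'\ll k\le n$. Let $\sigma$ be $k$-stable with $\Tr[\sigma\mathbf 1(H\notin I_\kappa)]\le1/k$. Then there is a mixture $\sum_e\alpha_e\sigma_e$ whose $k'$-site marginals are within $1/k'$ of those of $\sigma$, and in which each $\sigma_e$ is $k'$-stable and $k'$-concentrated at some $E_e\in I_\kappa$.
\end{lemma}
\begin{proof}
Choose integers $k'\ll F\ll d\ll k$ with $F$ odd. For integers $|e|<F/2$, put $x_e=2\pi e/F$ and
\[
 w_e(x)=\frac1F\sum_{|l|<F/2}e^{il(x-x_e)} .
\]
These functions are real, and $\sum_ew_e^2=1$. On $[-1,1]$ they satisfy $\sum_ew_e(x)^2(x-x_e)^2\le C/F$. Write $w_e$ also for $w_e(H/m)$, and define $\alpha_e\sigma_e=w_e\sigma w_e$. Let $E_e$ be the point of $I_\kappa$ nearest to $mx_e$. Then
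\[
 \sum_e\alpha_e\Tr[\sigma_e(H-E_e)^2]\le Cn^2/F .
\]
Discard the components that have $\alpha_e<F^{-2}$ or are not $k'$-concentrated at $E_e$, and renormalize. The discarded weight is at most $Ck'/F$. A contraction $O$ on $Ck'$ sites has $\norm{[w_e,O]}\le CFk'/m$. This proves the claim about marginals.

For stability we write $w_e$ approximately as an average of few-body operators, and then sample, as in Maurey's method \cite{Pisier}. Draw independent uniform terms $j_1,\dots,j_d$. Let $W$ be the Hermitian part of
\[
 \frac1F\sum_{|l|<F/2}e^{-ilx_e}\prod_{r=1}^d\Bigl(1+\frac{il}dh_{j_r}P_{j_r}\Bigr).
\]
It acts on at most $dw$ sites, and $\norm W\le2$ and $\norm{[H,W]}\le CF$. The mean of the product is $(1+ilH/(md))^d$. So $\E W$ is a function of $H$ within $CF^2/d$ of $w_e$.

Let $G$ be a Hermitian contraction on $k'$ sites. Put $G_1=(GW+WG)/2$, and let $\overline G$ be the average of $d$ independent copies of $G_1$. It acts on at most $k$ sites. Since $\cD$ is a quadratic form,
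\[
 -4/k\le\E\,\cD(\overline G)=(1-1/d)\,\cD(\E G_1)+d^{-1}\E\,\cD(G_1),\qquad|\cD(G_1)|\le CF .
\]
Both $\E W$ and $w_e$ commute with $H$, so replacing one by the other in $\cD(\E G_1)$ costs $Ck'F^2/d$. Moving the two factors $w_e$ to the outside costs $CFk'^2/m$. Therefore
\[
 \alpha_e\re\Tr\bigl[\sigma_eG[H,G]\bigr]\ge-F^{-3}.
\]
The function $w_e^2$ is also a trigonometric polynomial of degree less than $F$ whose coefficients have $\ell_1$ norm one. Repeating the construction with it, and using linearity, gives $\alpha_e|\Tr[\sigma_e[H,G]]|\le F^{-3}$. Divide both bounds by $\alpha_e\ge F^{-2}$.
\end{proof}

\section{Aperiodicity and the Necessity of Exceptions}

\begin{lemma}\label{lem:short}
Let $i\in\supp P_j$ and $s\ge2R$. Then $\Phi_{\mathsf B(i,s)}(t)^2\le1-h_j^2t^2+C|t|^3$ for $|t|\le1$. In particular, if $I_\kappa\ne\emptyset$, then $H$ is $(2R,c)$-aperiodic up to a constant time $t_0$.
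\end{lemma}
\begin{proof}
$\Phi_S$ decreases as $S$ grows, so take $S=\mathsf B(i,2R)$. Let $\mathsf E$ be the normalized partial trace over $S$. Let $H_S$ be the sum of the terms meeting $S$, and put $U=e^{-it(H-H_S)}e^{itH}=1+itH_S+O(t^2)$. Then $\Phi_S(t)=\norm{\mathsf EU}$ and $\mathsf EH_S=0$. Hence
\[
 1-|\mathsf EU|^2=\mathsf E|U-\mathsf EU|^2=t^2\,\mathsf E(H_S^2)+O(|t|^3).
\]
Expand $H_S=\sum_PP\otimes Y_P$ over Pauli strings on $S$, so that $\mathsf E(H_S^2)=\sum_PY_P^2$. Any term whose restriction to $S$ is $P_j$ meets $\supp P_j$, hence lies in $S$ and equals $P_j$. Thus $Y_{P_j}=h_j$ and $\mathsf E(H_S^2)\ge h_j^2$. For the last statement, recall that at least $\kappa n$ terms have $|h_j|\ge\kappa/q$. They cover at least $\kappa n/q$ sites.
\end{proof}

\begin{proposition}\label{prop:examples}
Fix $\Omega>0$ and let $n\to\infty$.
\begin{enumerate}
 \item[(a)] If $m\ge\kappa n$ and $\bh$ is uniform in $[-1,1]^m$, then with probability tending to one $H$ is $(s,\theta)$-aperiodic up to time $\Omega$, with $s,\theta$ independent of $\Omega$.
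 \item[(b)] Suppose that $H$ agrees, apart from $o(n)$ terms, with a fixed translation-invariant interaction whose infinite-volume evolution is not the identity at any $t>0$. Then there are $s,\theta$ such that $H$ is $(s,\theta)$-aperiodic up to time $\Omega$ for all large $n$.
\end{enumerate}
\end{proposition}
\begin{proof}
In both cases Lemma~\ref{lem:short} covers times up to a constant $t_0$. Let $t\in[t_0,\Omega]$.

(a) Choose a small constant $c_1$. With probability at least $c(1+t)^{-qw}$, a given term has $|\cos h_jt|\le1-c_1$, while all other terms meeting its support have coefficients at most $c_1/(4qw(1+t))$ in absolute value. Deleting those terms changes $e^{itH}$ by at most $c_1/4$, and leaves $\Phi_{\supp P_j}(t)=|\cos h_jt|$. So on this event $\Phi_{\supp P_j}\le1-c_1/2$ at all times within $c_1/4$ of $t$. There are $cn$ terms for which these events are independent. Apply the law of large numbers on a finite grid of times, and take $s=\max\{2R,qw\}$.

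(b) Let $\norm\cdot_2$ be the normalized Hilbert--Schmidt norm. By compactness there is $\eta\in(0,1)$ such that, for each $t\in[t_0,\Omega]$, some single-site Pauli $X$ is moved by at least $\eta$ in this norm by the infinite-volume evolution. Choose $s$ large, and let $S$ be a ball of radius $s$ far from the boundary and the impurities, with $X$ at its center. This covers all but $o(n)$ centers. By the Lieb--Robinson bound there is a contraction $X'$ on $S$ with
\[
 \norm{e^{itH}X-X'e^{itH}}\le\eta/4,\qquad\norm{X-X'}_2\ge\eta/2 .
\]
For a unit vector $\psi$ on $S^c$, decompose $e^{itH}(1_S\otimes\psi)=1_S\otimes\psi'+Y$, where $\psi'=(\mathsf Ee^{itH})\psi$. The two parts are orthogonal, so $y=\norm Y_2$ satisfies $y^2=1-\norm{\psi'}^2$. The displayed bounds give $\eta/4\ge(\eta/2)(1-y)-2y$, hence $y\ge\eta/12$. Thus $\Phi_S(t)^2\le1-\eta^2/144$.
\end{proof}

For example, the Heisenberg model satisfies the hypothesis of (b), because its one-magnon band is not flat.

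\begin{proposition}\label{prop:obstruction}
Let $\kappa=1/4$, $\epsilon<1/6$ and $M=\lfloor1/(6\epsilon)\rfloor$. For large $n$ there is a family of Hamiltonians and a single state that satisfies the hypotheses of Theorems~\ref{thm:main} and~\ref{thm:mix} for all of them, with $k=n$ and $B=4$. For a uniformly random member of the family, any algorithm misses at least $M/2$ coefficients in expectation, however many copies it uses.
\end{proposition}
\begin{proof}
Let $H=H_0+\sum_{i\le M}h_iZ_i$, with $H_0=\sum_{i>M}Z_i$ and $h_i=\pm5\epsilon$. Let $E$ be an eigenvalue of $H_0$ nearest to $-n/2$, and let $\sigma$ be the normalized projector onto $\{H_0\le E\}$. The levels of $H_0$ are $2$ apart and $\sum_i|h_i|<1$. So this projector equals $\mathbf 1(H\le E+1)$ for every choice of signs, and $\sigma$ is passive under all unitaries.

The multiplicities of $H_0$ decrease geometrically below $E$. Hence $H-E$ has exponential tails in $\sigma$, and the energy hypotheses hold. For any $\lambda\ge1/4$, an estimate within $\epsilon$ of $\lambda h_i$ has the sign of $h_i$. But $\sigma$ does not depend on these signs.
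\end{proof}

\end{document}
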